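\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\nb}{ne}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\CIM}{CIM}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Almost All Pairs of Markov Equivalence Classes are Adjacent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The characteristic imset polytope $\CIM_p$ has one vertex for each Markov equivalence class of directed acyclic graphs on $p$ nodes.
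Linusson, Restadh and Solus found two classes of its edges, and deduced that the GES, GIES and MMHC algorithms are edge-walks.
These classes, and those found since, make up a vanishing fraction of all edges.
We introduce \emph{linked pairs}, a class of edges that contains them, can be recognized in polynomial time, and includes all but a fraction $p^{-2+o(1)}$ of the edges of $\CIM_p$.
Recognizing every edge is coNP-hard.
We also count the edges: the fraction of pairs of vertices that are \emph{not} adjacent is $(\kappa+o(1))/p$, for an explicit constant $\kappa\approx 6.5045$.
More generally, $\lambda\sqrt p$ random vertices span a simplex face with probability tending to $e^{-\kappa\lambda^2/2}$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec: intro}

A directed acyclic graph (DAG) on $[p]\coloneqq\{1,\dots,p\}$ describes conditional independence relations among $p$ random variables.
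DAGs that describe the same relations form a \emph{Markov equivalence class} (MEC), and causal discovery asks for the MEC that best explains a data set.
Algorithms such as GES \cite{C02}, GIES \cite{HB12} and MMHC \cite{TBA06} search for it by making local changes that increase a score.
Studen\'y, Hemmecke and Lindner \cite{SHL10} encoded each MEC by a $0/1$-vector, its \emph{characteristic imset}, on which the usual scores are affine.
The search then becomes a linear program over the convex hull $\CIM_p$ of these vectors, and its natural moves are the edges of this polytope.

Studen\'y, Vomlel and Hemmecke \cite{SVH10} showed that the inclusion neighbors used by GES are adjacent.
Linusson, Restadh and Solus \cite[Theorems~3.4, 3.9 and~3.10]{LRS21} proved that \emph{turn pairs} and \emph{edge pairs} span edges, so that GES, MMHC and observational GIES are edge-walks.
They proposed finding more edges.
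Later they determined the edges between DAGs whose common skeleton is a tree or a cycle \cite{LRS22}, and Restadh \cite[Proposition~2.13]{R23} showed that giving a node an independent set of new parents yields an edge.
Related work treats a fixed node order \cite{XY15}, a rhombus criterion for non-adjacency \cite{LR23}, and bounded in-degree \cite{CHP26}.

In all the classes from \cite{SVH10,LRS21,LRS22,R23}, the two skeletons agree away from one node.
These classes therefore give each vertex at most $p\,2^p\,p!$ neighbors, out of at least $2^{\binom p2}$ vertices.

We show that a typical vertex is adjacent to almost all others, and we identify almost all edges.
In Section~\ref{sec: edges} we define \emph{linked pairs}.
They span edges (Theorem~\ref{thm: linked}), include the classes just listed (Proposition~\ref{prop: known}), and can be recognized in polynomial time (Proposition~\ref{prop: poly}).
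In Section~\ref{sec: typical} we characterize adjacency exactly for generic pairs of DAGs (Theorem~\ref{thm: generic}).
This leads to the main result, Theorem~\ref{thm: main}: all but a fraction $O(p^{-2}\log^8p)$ of the edges come from linked pairs, and the graph of $\CIM_p$ has density
\[
1-\frac{\kappa+o(1)}{p},\qquad \kappa\approx 6.5045 .
\]
By comparison, the earlier classes contain at most a fraction $2^{-p^2/2+O(p\log p)}$ of the edges.
The theorem extends from edges to simplex faces, up to a threshold of order $\sqrt p$ vertices.
The longer proofs are in Appendices~\ref{app: edges} and~\ref{app: typical}.

\section{Preliminaries}
\label{sec: prel}

For a node $v$ of a DAG $\GG$ we write $\pa_\GG(v)$, $\nb_\GG(v)$ and $\de_\GG(v)$ for its parents, neighbors and descendants; none of these sets contains $v$.
Its \emph{family} is $\fa_\GG(v)\coloneqq\pa_\GG(v)\cup\{v\}$.
We call directed edges \emph{arcs}.
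A \emph{v-structure at $v$} is an induced subgraph $a\to v\leftarrow b$.

A node $v$ is the \emph{head} of a set $S$ if $v\in S\subseteq\fa_\GG(v)$.
By acyclicity a set has at most one head.
The characteristic imset is the $0/1$-vector
\begin{equation}
\label{eq: imset}
c_\GG(S)\coloneqq\sum_{v\in[p]}\mathbf 1\bigl[v\in S\subseteq\fa_\GG(v)\bigr],\qquad S\subseteq[p],\ |S|\geq2,
\end{equation}
and $\CIM_p\coloneqq\conv(c_\GG\colon\GG\text{ a DAG on }[p])$.
We also use \eqref{eq: imset} for singletons, where its value is $1$.

\begin{theorem}[\cite{VP90,SHL10}]
\label{thm: equivalence}
For DAGs $\GG$ and $\HH$ the following are equivalent: they are Markov equivalent; they have equal skeletons and v-structures; $c_\GG=c_\HH$; the vectors $c_\GG$ and $c_\HH$ agree on all sets of size two and three.
\end{theorem}

The vertices that can receive positive weight in a convex representation of a point are those of the smallest face containing it.
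This standard fact gives our test for faces.

\begin{lemma}
\label{lem: face}
Distinct imsets $c_{\GG_1},\dots,c_{\GG_k}$ form the vertex set of a face of $\CIM_p$ if and only if every random DAG $\DD$ with $\EE c_\DD=\frac1k\sum_ic_{\GG_i}$ is almost surely Markov equivalent to one of the $\GG_i$.
\end{lemma}

We always discard outcomes of probability zero.
Thus two events of equal probability coincide as soon as one contains the other.

Let $a_p$ and $b_p$ be the numbers of DAGs and MECs on $[p]$, and put
\[
\alpha_p\coloneqq\frac{a_p}{p!\,2^{\binom p2}},\qquad
\varphi(x)\coloneqq\sum_{n\geq0}\frac{(-x)^n}{n!\,2^{\binom n2}} .
\]
Let $\xi\approx1.488079$ be the smallest positive zero of $\varphi$.

\begin{theorem}
\label{thm: counts}
\leavevmode
\begin{enumerate}
\item \cite{Rob73,Sta73} We have $\sum_{n\geq0}\alpha_nx^n=1/\varphi(x)$, and $\alpha_n\xi^n$ tends to a positive constant.
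\item \cite[Theorem~1.3]{SS22} The ratio $b_p/a_p$ tends to a positive constant.
\end{enumerate}
\end{theorem}

\section{Edges from Linked Pairs}
\label{sec: edges}

Fix DAGs $\GG$ and $\HH$ on $[p]$ that are not Markov equivalent.
Their skeletons may be unrelated.
A set $S$ with $2\leq|S|\leq5$ is a \emph{common set} if $c_\GG(S)=c_\HH(S)$, and a \emph{difference set} otherwise.
A DAG $\DD$ is \emph{admissible} if $c_\DD=c_\GG$ on all common sets.
It \emph{follows $\GG$} on a collection $B$ of difference sets if it is admissible and $c_\DD=c_\GG$ on $B$; likewise for $\HH$.

Two disjoint collections $B$ and $B'$ \emph{clash} if no DAG follows $\GG$ on $B$ and $\HH$ on $B'$, or if no DAG follows $\HH$ on $B$ and $\GG$ on $B'$.

\begin{definition}[Linked pair]
\label{def: linked}
Partition the collection of difference sets into singletons, and merge two clashing parts for as long as this is possible.
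The resulting parts are the \emph{blocks}.
We call $\{\GG,\HH\}$ a \emph{linked pair} if all difference sets of size two and three lie in one block.
\end{definition}

A clash persists when the two collections grow.
Hence the blocks form the finest partition without clashing parts, and the order of the merges does not matter.
Merging coordinates in this way is an idea from the colouring criteria of Hausmann and Korte \cite{HK78} for $0/1$-polytopes.
Our contribution is to show how much it achieves on $\CIM_p$, using only $O(p^5)$ coordinates.

\begin{example}
Let $\GG$ be $1\to2\leftarrow3$ and let $\HH$ be $2\to1\leftarrow3$.
The difference sets are $\{2,3\}$ and $\{1,3\}$.
An admissible DAG has $c_\DD(\{1,2,3\})=1$, so it cannot omit both adjacencies.
The pair is therefore linked.
It is neither a turn pair nor an edge pair, since neither skeleton contains the other.
\end{example}

\begin{theorem}
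\label{thm: linked}
Every linked pair $\{\GG,\HH\}$ spans an edge $\conv(c_\GG,c_\HH)$ of $\CIM_p$.
\end{theorem}

\begin{proof}
Let $\DD$ be a random DAG with $\EE c_\DD=\frac12(c_\GG+c_\HH)$.
Then $\DD$ is admissible, and for each difference set $S$ the event $\Omega_S=\{c_\DD(S)=c_\GG(S)\}$ has probability $\frac12$.
Throughout the merging, $\Omega_S$ depends only on the part containing $S$.
Indeed, when two parts clash, one of their events contains the other, so they are equal.
Hence $c_\DD$ agrees with $c_\GG$ on all sets of size two and three, or with $c_\HH$ on all of them.
Now apply Theorem~\ref{thm: equivalence} and Lemma~\ref{lem: face}.
\end{proof}

\begin{proposition}
\label{prop: known}
The pair $\{\GG,\HH\}$ is linked in each of the following cases:
\begin{enumerate}
\item it is a turn pair in the sense of \cite{LRS21};
\item it is an edge pair in the sense of \cite{LRS21};
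\item $\HH$ arises from $\GG$ by adding arcs into a node $v$ from a nonempty independent set of non-neighbors of $v$;
\item $\GG$ and $\HH$ have the same skeleton, which is a tree or a cycle, and $\conv(c_\GG,c_\HH)$ is an edge.
\end{enumerate}
\end{proposition}

So Theorem~\ref{thm: linked} contains both edge theorems of \cite{LRS21}, and with them the interpretation of GES, GIES and MMHC as edge-walks.
Although Definition~\ref{def: linked} quantifies over all DAGs, it is easy to test.
We adapt the sink elimination of Dor and Tarsi \cite{DT92}.

\begin{proposition}
\label{prop: poly}
One can decide in time polynomial in $p$ whether two DAGs form a linked pair.
\end{proposition}

\begin{proof}
It suffices to decide whether a $0/1$-valued function $\gamma$, given on polynomially many sets, extends to a characteristic imset.
For $v\in W\subseteq[p]$, let $N(v,W)$ be the union of $\{v\}$ and all sets $T$ with $v\in T\subseteq W$ and $\gamma(T)=1$.
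Call $v$ \emph{removable} from $W$ if no set $S$ with $v\in S\subseteq N(v,W)$ has $\gamma(S)=0$.
Start with $W=[p]$ and delete removable nodes one at a time.

Suppose that $c_\DD$ extends $\gamma$, and let $v$ be a sink of $\DD|_W$.
Only $v$ can be the head of a set $T$ with $v\in T\subseteq W$.
Thus $N(v,W)\subseteq\fa_\DD(v)$, and $v$ is removable.
So the procedure deletes every node.

Conversely, suppose that it deletes every node.
Give $v$ the family $N(v,W)$, where $W$ is the set from which $v$ was deleted.
This defines a DAG $\DD$.
If $\gamma(S)$ is defined and $v$ is the first node of $S$ to be deleted, then $c_\DD(S)=1$ exactly when $S\subseteq N(v,W)$, that is, exactly when $\gamma(S)=1$.
\end{proof}

Unless $\mathrm{P}=\mathrm{NP}$, no class with such a test contains every edge.
The next statement is an analogue of Papadimitriou's theorem \cite{P78} for the traveling salesman polytope.

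\begin{proposition}
\label{prop: hard}
Given two DAGs $\GG$ and $\HH$ on $[p]$, it is coNP-hard to decide whether $\conv(c_\GG,c_\HH)$ is an edge of $\CIM_p$.
\end{proposition}

\section{Typical Edges and Faces}
\label{sec: typical}

We now show that linked pairs miss very few edges.
For most pairs there is only one obstruction to adjacency.
It is a rhombus of the kind used in \cite{XY15,R23,LR23}.

\begin{definition}[Exchangeable node]
A node $z$ is \emph{exchangeable} for $\GG$ and $\HH$ if $\pa_\GG(z)\neq\pa_\HH(z)$ and
\begin{equation}
\label{eq: exchange}
\pa_\HH(z)\cap\de_\GG(z)=\emptyset=\pa_\GG(z)\cap\de_\HH(z).
\end{equation}
\end{definition}

Condition \eqref{eq: exchange} says that both graphs stay acyclic when they trade their parent sets of $z$.

Fix an integer $L$ with $3\leq L\leq p/4$.
Let $\GG_1,\dots,\GG_k$ be DAGs on $[p]$, where $k\geq2$, each with a topological order.
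Write $g_i(v)$ for the position of $v$ in the $i$th order, and abbreviate $\pa_{\GG_i}$ to $\pa_i$, and so on.
In the $i$th order, let $E_i$ be the first $L$ nodes, let $F_i$ be the last $L$ nodes, and let $Z_i$ consist of the first $2L$ and the last $2L$ nodes.

\begin{definition}[Generic tuple]
The tuple $(\GG_1,\dots,\GG_k)$ is \emph{generic} if the following hold.
\begin{enumerate}
\item[(G1)] For every $i$ we have $\sum_{j\neq i}|Z_i\cap Z_j|\leq1$.
\item[(G2)] Let $i\neq j$, $s\in\{0,1\}$ and $N\subseteq W\subseteq[p]$ with $|W|\leq5$.
Then some $x\notin W$ satisfies $sL<g_i(x)\leq(s+1)L$, $\nb_i(x)\cap W=N$ and $\nb_j(x)\cap W=\emptyset$.
\item[(G3)] Let $i\neq j$, $L\leq t\leq p-L$ and $g_j(v)\leq t\leq g_i(v)$.
Then at least two nodes $u$ satisfy $g_j(u)>t$, $u\to v\in\GG_i$ and $v\to u\in\GG_j$.
\item[(G4)] Let $J\subseteq[k]$ with $|J|\geq2$.
For $i\in J$, let $X_i\subseteq F_i\setminus\bigcup_{j\in J\setminus\{i\}}Z_j$ be nonempty, with $\sum_{i\in J}|X_i|\geq L-1$.
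Then there are distinct $i,j\in J$ and nodes $v\in X_i$, $u\in X_j$ with $u\to v\in\GG_i$ and $v\to u\in\GG_j$.
\end{enumerate}
\end{definition}

\begin{theorem}
\label{thm: generic}
For a generic tuple the following are equivalent:
\begin{enumerate}
\item $\conv(c_{\GG_1},\dots,c_{\GG_k})$ is a $(k-1)$-dimensional simplex and a face of $\CIM_p$;
\item no two of the DAGs have an exchangeable node;
\item for all $i\neq j$, no node of $F_i\cap F_j$ is exchangeable for $\GG_i$ and $\GG_j$.
\end{enumerate}
If $k=2$, these conditions hold if and only if $\{\GG_1,\GG_2\}$ is a linked pair.
\end{theorem}

Random tuples are generic with high probability, and exchangeable nodes can be counted.
This gives the main result.
Put
\[
\kappa\coloneqq\left(\frac{\xi\,\varphi(\xi/4)}{\varphi(\xi/2)}\right)^2\approx6.5045 .
\]

\begin{theorem}
\label{thm: main}
As $p\to\infty$ the following hold.
\begin{enumerate}
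\item Linked pairs span all but a fraction $O(p^{-2}\log^8p)$ of the edges of $\CIM_p$.
\item The number of edges of $\CIM_p$ is
\[
\left(1-\frac{\kappa+o(1)}p\right)\binom{b_p}2 .
\]
\item Choose $k\geq2$ vertices of $\CIM_p$ independently and uniformly, where $k/\sqrt p\to\lambda\in[0,\infty]$.
The probability that they are the vertices of a $(k-1)$-dimensional simplex face tends to $e^{-\kappa\lambda^2/2}$.
\end{enumerate}
\end{theorem}

\section{Discussion}
\label{sec: discussion}

The search for further edges proposed in \cite{LRS21} now has an asymptotic answer.
One polynomial-time test certifies the earlier classes together with almost all other edges, and Proposition~\ref{prop: hard} indicates that some exceptions must remain.
Small cases do not suggest this picture: $\CIM_4$ has $185$ vertices and $4259$ edges \cite[Example~3.9]{CHP26}, so its graph has density about $\frac14$.

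At a typical vertex, scanning all neighbors means scanning nearly every MEC.
A practical edge-walk must therefore select its moves, and Proposition~\ref{prop: poly} offers a way to certify that a proposed move is an edge.

Theorem~\ref{thm: main} is asymptotic and concerns the uniform distribution, under which DAGs are dense.
The results of Section~\ref{sec: edges} hold for all DAGs, but we do not know what share of the edges between sparse DAGs come from linked pairs.

\appendix

\section{Proofs of Results in Section~\ref{sec: edges}}
\label{app: edges}

Write $S\sim S'$ if the difference sets $S$ and $S'$ lie in the same block.
Distinct blocks do not clash, so:
\begin{equation}
\label{eq: blocks}
\text{for blocks $B\neq B'$, some DAG follows $\GG$ on $B$ and $\HH$ on $B'$.}
\end{equation}
In particular, $S\sim S'$ if following $\GG$ on $S$ forces a DAG to follow $\GG$ on $S'$.
The same holds with $\HH$ in place of $\GG$.

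\subsection*{Proof of Proposition~\ref{prop: known}}

(1) We need only the following consequence of \cite[Definition~3.1]{LRS21}.
The two DAGs have the same skeleton, and there are adjacent nodes $u,v$ and sets $S_u\subseteq\nb(u)\setminus\{v\}$ and $S_v\subseteq\nb(v)\setminus\{u\}$ with
\[
c_\HH-c_\GG=\sum_{T\subseteq S_u,\ T\not\subseteq\nb(v)}e_{T\cup\{u,v\}}-\sum_{T\subseteq S_v,\ T\not\subseteq\nb(u)}e_{T\cup\{u,v\}} .
\]
Here $e_S$ is a standard basis vector.
The difference sets of size at most three correspond to v-structures $s\to u\leftarrow v$ of $\HH$ and $u\to v\leftarrow t$ of $\GG$.
No DAG contains one of each kind, so $\{s,u,v\}\sim\{t,u,v\}$.
Given two of the first kind, $\{s,s',u,v\}$ is a difference set whose only possible head is $u$.
Following $\HH$ on it forces both v-structures, so $\{s,u,v\}\sim\{s',u,v\}$.
The second kind is symmetric.

(2) By \cite[Definition~3.6]{LRS21}, there are nodes $u,v$ not adjacent in $\GG$ and a set $S^\ast\subseteq\nb_\GG(v)$ with $c_\HH-c_\GG=\sum_{T\subseteq S^\ast}e_{T\cup\{u,v\}}$.
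Let $s\in S^\ast$ and let $\DD$ be admissible.
If $s$ is adjacent to $u$, then $c_\DD(\{u,v\})=1$ creates a triangle and forces $c_\DD(\{s,u,v\})=1$.
If not, then $c_\DD(\{s,u,v\})=1$ forces $c_\DD(\{u,v\})=1$.
In both cases $\{s,u,v\}\sim\{u,v\}$.

(3) Let $U$ be the set of new parents.
The difference sets of size at most three are $\{u,v\}$ and $\{s,u,v\}$ for $u\in U$ and $s\in\pa_\HH(v)\setminus\{u\}$.
If $s$ is adjacent to $u$, then $s\in\pa_\GG(v)$.
So the argument for (2) gives $\{s,u,v\}\sim\{u,v\}$ in all cases.
For distinct $u,u'\in U$ we get $\{u,v\}\sim\{u,u',v\}\sim\{u',v\}$.

(4) Call a node with at least two parents a \emph{collider}.

\textbf{Case I, the skeleton is a cycle.}
A triangle has only one MEC, so the length is at least four.
The MECs correspond to their collider sets, which are the nonempty independent sets.
The imset is an affine function of the indicator vector of this set.
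Let $A$ and $A'$ be the collider sets of $\GG$ and $\HH$.
Neighbors cannot both be colliders, so the pair is linked if $A\triangle A'$ is connected.

Otherwise, let $C$ be a component of $A\triangle A'$.
The sets $A\triangle C$ and $A'\triangle C$ are independent, differ from $A$ and $A'$, and have the same sum of indicator vectors.
By Lemma~\ref{lem: face} one of them is empty.
So the components are $A$ and $A'$, and both are single nodes.
No admissible DAG omits both colliders, and the pair is linked.

\textbf{Case II, the skeleton is a tree.}
Let $\Delta$ be the set of nodes at which $\GG$ and $\HH$ have different v-structures, and let $T$ be the smallest subtree containing $\Delta$.
An arc is \emph{essential} if it occurs in every DAG of the MEC.
We use the following result of \cite{LRS22} (see also \cite[Theorem~2.4]{R23}): if the two imsets are adjacent, then each edge of $T$ is essential in both DAGs, with opposite directions.

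Let $S$ and $S'$ be difference triples centered at $v\in\Delta$.
The only possible head of $S\cup S'$ is $v$, so $c_\DD(S\cup S')=c_\DD(S)c_\DD(S')$ for admissible $\DD$.
If $S$ and $S'$ are v-structures of the same DAG, this gives $S\sim S\cup S'\sim S'$.
If not, then $S\cup S'$ is a common set of value $0$, and again $S\sim S'$.
So these triples lie in one block $B_v$.
We are done if $|\Delta|=1$.

Say that a block \emph{fixes} an edge $e$ of $T$ for $\GG$ if every DAG following $\GG$ on the block orients $e$ as $\GG$ does.
If $v\in\Delta$ is a collider of $\GG$, then the v-structures at $v$ determine its parents, so $B_v$ fixes all edges at $v$ for $\GG$.

We claim that every edge $e$ of $T$ is fixed for $\GG$ by some block.
If $e$ points to a collider of $\GG$, that collider lies in $\Delta$, and the claim holds.
Otherwise $e$ is the last arc of a directed path $y_0\to\dots\to y_{m+1}$ starting at a collider.
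For if not, $e$ would end a directed path that starts at a source and contains no collider, and reversing this path would show that $e$ is not essential.

Let $y_r$ be the first node of the path in $T$.
Let $\DD$ be admissible, with the same v-structures at $y_r$ as $\GG$.
Then $\DD$ and $\GG$ have the same v-structures at $y_0,\dots,y_r$.
For $r<s\leq m$, the set $\{y_{s-1},y_s,y_{s+1}\}$ is common with value $0$, since $\HH$ reverses both arcs.
Hence $\DD$ contains $y_0\to y_1$, and then the whole path.
As $\HH$ does not, we have $y_r\in\Delta$, and $B_{y_r}$ fixes $e$.
This proves the claim, which holds equally for $\HH$.

By \eqref{eq: blocks}, all blocks that fix $e$ for either DAG equal one block $B_e$.
Let $e$ and $f$ be edges of $T$ meeting at $y$.
If they form a directed path in $\GG$, their triple is common with value $0$, so a block fixing the first also fixes the second.
Otherwise they form a v-structure in exactly one of the DAGs, and $B_y$ fixes both.
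So all $B_e$ coincide.
Each $v\in\Delta$ is a collider of $\GG$ or $\HH$, so $B_v$ is this block as well.
\hfill\qed

\subsection*{Proof of Proposition~\ref{prop: hard}}

Let $\mathcal C$ be a nonempty collection of subsets of $[n]$, each of size at least two.
Call $x\in\{0,1\}^n$ \emph{proper} if it is non-constant on every $C\in\mathcal C$.
Deciding whether a proper $x$ exists is NP-complete \cite[Problem SP4]{GJ79}.
For $C\in\mathcal C$, $d\notin C$ and $\varepsilon\in\{0,1\}$, consider the \emph{pattern} ``$x=\varepsilon$ on $C$ and $x_d=1-\varepsilon$''.
A vector avoids all patterns exactly when it is constant or proper.

For each $\ell\in[n]$ take a path with at least three nodes.
Label its two alternating orientations by $0$ and $1$.
Reserve one edge of this path for each pattern involving $\ell$, making the path long enough that the reserved edges form an induced matching.
For each pattern, orient its reserved edges as the pattern prescribes, and join them into a directed cycle by new \emph{connecting arcs}.
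Finally, give every path node two new parents that have no other neighbors.
Let $\DD_x$ be the resulting digraph when path $\ell$ has orientation $x_\ell$.
It has polynomial size.

A directed cycle of $\DD_x$ must alternate between connecting arcs and reserved edges.
So $\DD_x$ is acyclic exactly when $x$ avoids all patterns.
Put $\GG=\DD_{\mathbf 0}$ and $\HH=\DD_{\mathbf 1}$.

Suppose that $x$ is proper, so that $\mathbf 1-x$ is proper too.
Each parent set depends on at most one coordinate of $x$.
Hence \eqref{eq: imset} gives $c_{\DD_x}+c_{\DD_{\mathbf 1-x}}=c_\GG+c_\HH$.
The v-structures of $\DD_x$ determine $x$, so $c_\GG$ and $c_\HH$ are not adjacent.

Suppose that no $x$ is proper, and let $\EE c_\DD=\frac12(c_\GG+c_\HH)$.
Then $\DD$ has the common skeleton and all common v-structures, and hence all arcs outside the paths.
For a path edge $uv$ and a new parent $v'$ of $v$, we have $u\to v\in\DD$ exactly when $c_\DD(\{u,v,v'\})=1$.
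This has probability $\frac12$.
For consecutive path nodes $u,v,w$, the event $u\to v\leftarrow w$ also has probability $\frac12$.
So $u\to v$ occurs exactly when $w\to v$ does, and every path alternates.
Thus $\DD=\DD_x$ for a constant $x$, and Lemma~\ref{lem: face} gives an edge.
\hfill\qed

\section{Proofs of Results in Section~\ref{sec: typical}}
\label{app: typical}

\begin{lemma}
\label{lem: extension}
Condition (G2) implies the following.
\begin{enumerate}
\item[(a)] If $v\notin E_i$ and $\pa_i(v)\subseteq\fa_j(w)$, then $w=v$ and $j=i$.
\item[(b)] If $v\notin E_i$, then every arc $a\to v$ of $\GG_i$ lies in a v-structure.
\item[(c)] If $v\in E_i$ and $g_i(b)>2L$, then $\GG_i$ contains a path $v\to x\to b$ with $x\notin E_i$.
In particular $|\de_i(v)|\geq L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use (G2) with $s=0$, $W=\{v,w\}$ and $N=\{v\}$; if $j=i$, take any other second index.
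The node $x$ lies in $\pa_i(v)$, and it lies in $\fa_j(w)$ only if $(w,j)=(v,i)$.
For (b), use $s=0$, $W=\{a,v\}$ and $N=\{v\}$.
For (c), use $s=1$ and $W=N=\{v,b\}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm: generic}}

Suppose that $z$ is exchangeable for $\GG_i$ and $\GG_j$.
Trading the parent sets of $z$ gives DAGs $\GG_i'$ and $\GG_j'$, and $c_{\GG_i'}+c_{\GG_j'}=c_{\GG_i}+c_{\GG_j}$ by \eqref{eq: imset}.
The skeleton of $\GG_i'$ differs from that of $\GG_i$ at $z$.
By (G2), it differs from that of $\GG_j$ away from $z$.
So $c_{\GG_i}$ and $c_{\GG_j}$ are not adjacent.
Any two vertices of a simplex face are adjacent, so (1) implies (2).
Clearly (2) implies (3).

Assume (3) from now on.
By Lemma~\ref{lem: extension}(a), a node $z\in F_i\cap F_j$ with $i\neq j$ has different parent sets in the two DAGs.
Hence
\begin{equation}
\label{eq: late}
\de_i(z)\cap\pa_j(z)\neq\emptyset\quad\text{or}\quad\de_j(z)\cap\pa_i(z)\neq\emptyset .
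\end{equation}
Using (G1), fix sets $T_i\subseteq F_i\setminus\bigcup_{j\neq i}Z_j$ of size $L-1$.
Part I proves (1).
Part II proves that the pair is linked when $k=2$.
Together with Theorem~\ref{thm: linked}, this gives all the equivalences.

\medskip
\noindent\textbf{Part I, the tuple spans a simplex face.}
Let $\DD$ be a random DAG with $\EE c_\DD=\frac1k\sum_ic_{\GG_i}$.
A set that has a head in $\DD$ then has a head in some $\GG_j$.
For $v\notin E_i$, let $A(v,i)$ be the event that $\pa_\DD(v)=\pa_i(v)$.

\emph{Step 1: the families of $\DD$.}
Let $v\notin E_i$.
By Lemma~\ref{lem: extension}(a), the coordinate $\fa_i(v)$ equals $1$ for $\GG_i$ and $0$ for every other $\GG_j$.
So the imsets are affinely independent, and $c_\DD(\fa_i(v))=1$ with probability $1/k$.

Suppose that this happens, with head $y$.
Then $\fa_i(v)\subseteq\fa_\DD(y)\subseteq\fa_j(w)$ for some $j$ and $w$, so $\fa_\DD(y)=\fa_i(v)$ by the same lemma.
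If $y\neq v$, then $y$ is the head of $\pa_i(v)$ in $\DD$.
Then $\pa_i(v)$ has a head in some $\GG_j$, which the lemma excludes.
So $y=v$, and we conclude that
\[
\PP(A(v,i))=1/k .
\]
For fixed $v$ these events are disjoint, again by Lemma~\ref{lem: extension}(a).

Call $v$ \emph{residual} if none of them occurs.
Taking expectations in \eqref{eq: imset} and cancelling the terms just found gives, for every nonempty $S$,
\[
\EE\,\#\{v\text{ residual}\colon v\in S\subseteq\fa_\DD(v)\}
=\frac1k\sum_j\#\{w\in E_j\colon w\in S\subseteq\fa_j(w)\}.
\]
Hence the family of a residual node is contained in some $E_j$.

\emph{Step 2: $\DD$ selects an index.}
Let $X_i$ be the set of $v\in T_i$ for which $A(v,i)$ occurs.
Then $\EE\sum_i|X_i|=L-1$.
If at least two of these sets are nonempty, then $\sum_i|X_i|<L-1$, since otherwise (G4) gives a directed $2$-cycle in $\DD$.
So the sum never exceeds $L-1$, and therefore always equals $L-1$.
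Thus there is a random index $I$ such that $X_I=T_I$ and all other $X_i$ are empty.
In particular $\PP(I=i)=1/k$.

\emph{Step 3: $A(v,i)=\{I=i\}$ for all $v\notin E_i$.}
First let $v\in F_i$, and suppose that $A(v,i)$ occurs and $I=j$.
Then $v\in F_j$.
Otherwise (G3) with $t=p-L$ gives two nodes of $F_j$; one of them lies in $T_j$ and forms a directed $2$-cycle with $v$ in $\DD$.
This proves the claim when $v$ lies in no other $F_j$.

Now let $z\in F_i\cap F_j$ with $i\neq j$.
By (G1), $z$ lies in no third such set, so $A(z,i)\cup A(z,j)=\{I\in\{i,j\}\}$.
By \eqref{eq: late} we may assume that $\de_i(z)$ meets $\pa_j(z)$.
The nodes of $\de_i(z)$ lie in $F_i$ and in no other $F_l$.
So when $I=i$ they have their parents from $\GG_i$, and $A(z,j)$ would close a directed cycle.
Hence $A(z,j)=\{I=j\}$, and then $A(z,i)=\{I=i\}$.

For $L<t=g_i(v)\leq p-L$ we use downward induction on $t$, for all $i$ at once.
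Suppose that $A(v,i)$ occurs and $I=j\neq i$.
Then $A(v,j)$ cannot occur, so $g_j(v)\leq t$ by induction.
Take $u$ from (G3).
By induction $A(u,j)$ occurs, so $u$ and $v$ form a directed $2$-cycle.
This contradiction shows that $A(v,i)\subseteq\{I=i\}$, and equality follows.

\emph{Step 4: the first nodes.}
Let $I=i$ and $v\in E_i$.
By Step 3 the node $v$ is residual, so $\fa_\DD(v)\subseteq E_j$ for some $j$.
Suppose that $j\neq i$ and that $v$ has a parent $b$ in $\DD$.
Since $v\in Z_i\cap Z_j$ and $b\in Z_j$, (G1) gives $b\notin Z_i$.
By Lemma~\ref{lem: extension}(c) and Step 3, $\DD$ contains a path $v\to x\to b$, which closes a cycle.
Hence $\fa_\DD(v)\subseteq E_i$ in every case.

It follows that $c_\DD(S)=c_{\GG_I}(S)$ whenever $S\not\subseteq E_I$.
Finally, let $S\subseteq E_i$ with $|S|\geq2$.
By (G1), $S$ lies in no other $E_j$.
Comparing expectations gives $\EE[c_\DD(S)\mid I=i]=c_{\GG_i}(S)$.
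This value is $0$ or $1$, so $c_\DD(S)=c_{\GG_i}(S)$ when $I=i$.
Thus $c_\DD=c_{\GG_I}$, and Lemma~\ref{lem: face} gives (1).

\medskip
\noindent\textbf{Part II, for $k=2$ the pair is linked.}
Throughout, $\{i,j\}=\{1,2\}$.

\emph{Step 1: the block of a node.}
Let $v\notin E_i$.
We claim that the difference sets of size at most three with head $v$ in $\GG_i$ lie in one block $B_i(v)$.
Such sets exist by (G2).
Given two of them, $S$ and $S'$, take $x$ from (G2) with $s=0$, $W=S\cup S'$ and $N=\{v\}$.
Then $\{x,v\}$ and $S\cup\{x\}$ are difference sets with head $v$ in $\GG_i$.
In an admissible DAG, $x$ has no neighbor in $S\setminus\{v\}$, so only $v$ can be the head of $S\cup\{x\}$.
Hence $S\sim S\cup\{x\}\sim\{x,v\}$.
The same holds for $S'$, which proves the claim.

A DAG that follows $\GG_i$ on $B_i(v)$ contains every arc $a\to v$ of $\GG_i$.
Indeed, choosing $x$ in the same way for $W=\{a,v\}$ gives a set $\{a,x,v\}\in B_i(v)$ whose only possible head is $v$.

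Let $v\notin E_1\cup E_2$.
By (G2), choose $x\in\pa_1(v)\setminus\nb_2(v)$, and then $y\in\pa_2(v)\setminus\nb_1(v)$ adjacent to $x$ in neither DAG.
Then $\{x,y,v\}$ is a common set of value $0$, so no admissible DAG contains $x\to v\leftarrow y$.
By \eqref{eq: blocks}, $B_1(v)=B_2(v)$.
So every node $v\notin E_1\cap E_2$ has a well-defined block $B(v)$.
By \eqref{eq: blocks} and acyclicity,
\begin{equation}
\label{eq: reversal}
B(u)=B(v)\quad\text{if $u\to v\in\GG_i$, $v\to u\in\GG_j$, $v\notin E_i$ and $u\notin E_j$.}
\end{equation}

\emph{Step 2: all blocks $B(v)$ coincide.}
Let $M$ be the block of some node of $T_1$.
Let $X$ be the set of nodes of $T_1\cup T_2$ with block $M$, and let $X'$ be the rest of $T_1\cup T_2$.
The sets
\[
(X\cap T_1)\cup(X'\cap T_2)\quad\text{and}\quad(X'\cap T_1)\cup(X\cap T_2)
\]
partition $T_1\cup T_2$, so one of them has at least $L-1$ nodes.
By (G4) and \eqref{eq: reversal}, that set cannot meet both $T_1$ and $T_2$.
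So it equals $T_1$ or $T_2$, and since $X\neq\emptyset$ this forces $X'=\emptyset$.

Next let $v\notin(E_1\cap E_2)\cup(F_1\cap F_2)$.
We show that $B(v)=M$ by downward induction on $\max(g_1(v),g_2(v))$.
Let this maximum be $g_i(v)$, and put $t=\min(g_i(v),p-L)$.
Then $L<t$ and $g_j(v)\leq t\leq g_i(v)$.
Of the two nodes given by (G3), one, say $u$, lies in $T_j$ or outside $F_j$.
In the first case $B(u)=M$.
In the second case $g_i(v)=t<g_j(u)\leq p-L$, so $B(u)=M$ by induction.
Now \eqref{eq: reversal} gives $B(v)=M$.

By (G1) there is at most one node $z\in F_1\cap F_2$.
By \eqref{eq: late} we may assume that $\de_i(z)$ meets $\pa_j(z)$.
If $B(z)\neq M$, then some DAG follows $\GG_i$ on $M$ and $\GG_j$ on $B(z)$.
It contains all arcs of $\GG_i$ into $\de_i(z)$ and all arcs of $\GG_j$ into $z$, and hence a directed cycle.
So $B(z)=M$.

\emph{Step 3: the remaining sets.}
Suppose that a difference set $S$ of size at most three is not in $M$.
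Choose $i$ with $c_{\GG_i}(S)=1$.
By Step 2 the head of $S$ lies in $E_i$, so $S\subseteq E_i$.
By \eqref{eq: blocks}, some DAG $\DD$ follows $\GG_j$ on $M$ and has $c_\DD(S)=1$.
It contains every arc of $\GG_j$ that ends outside $E_j$.

Suppose that $S=\{a,b\}$.
By (G1) we may assume that $b\notin Z_j$.
By (G2) there is a node $x$ with $L<g_j(x)\leq2L$ that is adjacent to both $a$ and $b$ in $\GG_j$ and to neither in $\GG_i$.
Both of these arcs end outside $E_j$, so $\{a,b,x\}$ is a triangle of $\DD$, and $c_\DD(\{a,b,x\})=1$.
But $a$ and $b$ are not adjacent in $\GG_j$, and $x\to b\in\GG_j$.
So $\{a,b,x\}$ is a common set of value $0$, a contradiction.

Thus all difference sets of size two lie in $M$.
So $|S|=3$, and $\DD$ has the skeleton of $\GG_j$.
Then $S$ induces a v-structure $a\to v\leftarrow b$ in $\DD$, while $\GG_j$ contains, say, $v\to b$.
This arc is missing from $\DD$, so $b\in E_j$, and hence $v\in E_j$.
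Now $v,b\in E_1\cap E_2$, contradicting (G1).
\hfill\qed

\subsection*{Proof of Theorem~\ref{thm: main}}

Put $L=\lceil\log^2p\rceil$ and let $p$ be large.
Call a quantity \emph{negligible} if it is $O(p^{-r})$ for every fixed $r$.

Under $\PP$, we draw $\GG_1,\dots,\GG_k$ independently, each by choosing a uniform MEC and then a uniform member of it.
Under $\PP_0$, they are independent uniform DAGs.
By Theorem~\ref{thm: counts}(2), $a_p/b_p$ is bounded by a constant $K$.
Hence
\begin{equation}
\label{eq: compare}
\PP(\Omega)\leq K^r\,\PP_0(\Omega)\quad\text{if $\Omega$ depends on only $r$ of the DAGs.}
\end{equation}

The \emph{level} of a node is the length of a longest directed path ending there.
We order each DAG by increasing level and break ties uniformly at random.
Both measures are invariant under relabelling, so the $g_i$ are independent uniform permutations.
Conditioning on levels, as we do next, is the tower decomposition used in \cite{SS22}.

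\begin{lemma}
\label{lem: generic}
For $2\leq k\leq p$, the tuple is generic with $\PP$-probability $1-O(k^3L^4/p^2)$.
Moreover, (G2) fails with negligible probability under $\PP_0$.
\end{lemma}

\begin{proof}
If (G1) fails for $i$, there are distinct pairs $(v,j)$ and $(w,l)$ with $j,l\neq i$, $v\in Z_i\cap Z_j$ and $w\in Z_i\cap Z_l$.
Given $Z_i$, there are at most $(4Lk)^2$ choices, each of probability at most $(4L/p)^2$.
Summing over $i$ gives $O(k^3L^4/p^2)$.
We show that the other conditions fail with negligible probability.

A given set of $m$ nodes is independent with $\PP_0$-probability at most $2^{-\binom m2}$.
To see this, fix a topological order of each DAG in which the set is independent, and add any collection of forward arcs inside the set.
The resulting DAGs are all distinct.
Take $m=\lceil L/100\rceil$ and apply a union bound and \eqref{eq: compare}.
Under either measure, except with negligible probability,
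\begin{equation}
\label{eq: independent}
\text{every independent set of every $\GG_i$ has at most $L/100$ nodes.}
\end{equation}
In particular, all levels then have at most $L/100$ nodes.

Work under $\PP_0$, and condition on levels of this size and on the orders.
Call a pair of nodes \emph{free} in $\GG_i$ if their levels differ by at least two.
A DAG has prescribed levels exactly when all arcs increase the level and each node of positive level has a parent one level lower.
So free pairs are adjacent independently, with probability $\frac12$.
In each DAG, a node forms a free pair with all but at most $3L/100$ nodes, and in particular with all nodes at least $L$ positions away.

For (G2), at least $L/2$ of the $L$ candidates $x$ form free pairs with all of $W$ in both DAGs.
Each of them succeeds independently with probability at least $2^{-10}$.

For (G3), the number of nodes $u$ with $g_i(u)\leq t<g_j(u)$ is, before conditioning, hypergeometric with mean $t(p-t)/p\geq L/2$.
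By the Chernoff bound it is at least $L/4$, except with probability at most $e^{-L/16}$.
At least $L/6$ of these nodes form a free pair with $v$ in both DAGs.
Each of them succeeds independently with probability $\frac14$.

Both conditions have polynomially many instances, each involving two DAGs.
So they fail with negligible probability under $\PP_0$, and by \eqref{eq: compare} also under $\PP$.

For (G4) it suffices to treat total size exactly $L-1$.
Specify $J$ and the positions of the nodes of each $X_i$ in $g_i$.
Suppose that the largest set has $L-1-r$ nodes, so that $r\geq1$ and $|J|\leq r+1$.
There are at most $kL^{r+1}(kL)^r\leq p^{5r}$ such specifications.
If the hypothesis of (G4) holds, there are at least $r(L-1)/2$ pairs of nodes from different sets.
For $v\in X_i$ and $u\in X_j$, we have $g_i(u)\leq p-2L$ and $g_i(v)>p-L$, and symmetrically in $g_j$.
So the pair is free in both DAGs, and has the two required arcs with probability $\frac14$, independently of the other pairs.
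By \eqref{eq: compare}, the $\PP$-probability that (G4) fails while all levels are small is at most
\[
\sum_{r\geq1}p^{5r}K^{r+1}(3/4)^{r(L-1)/2},
\]
which is negligible.
\end{proof}

Let $U_i$ be the set of nodes with fewer than $L$ descendants in $\GG_i$.
Let $Y_{ij}$ count the nodes of $U_i\cap U_j$ that satisfy \eqref{eq: exchange} for $\GG_i$ and $\GG_j$.
In a generic tuple, every node counted is exchangeable, by Lemma~\ref{lem: extension}(c) and (a).
Since $F_i\subseteq U_i$, every exchangeable node of $F_i\cap F_j$ is counted.
So for a generic tuple, the conditions of Theorem~\ref{thm: generic} hold exactly when all $Y_{ij}$ vanish.

\begin{lemma}
\label{lem: moments}
We have $\PP(Y_{12}\geq1)=(\kappa+o(1))/p$ and $\PP(Y_{12}\geq1,\,Y_{13}\geq1)=O(L^8/p^2)$.
\end{lemma}

\begin{proof}
Nodes with equally many descendants are not adjacent.
So \eqref{eq: independent} gives $|U_i|\leq L^2$ except with negligible probability.
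Given its size, $U_i$ is a uniform subset of $[p]$.
Therefore $\EE[Y_{12}Y_{13}]$ and $\EE[Y_{12}(Y_{12}-1)]$ are both $O(L^8/p^2)$.
It remains to show that $p\,\EE Y_{12}\to\kappa$.

Fix a node $z$.
For $A,B\subseteq[p]\setminus\{z\}$ put
\[
q(A,B)\coloneqq\PP\bigl(\de_1(z)=A,\ \pa_1(z)\cap B=\emptyset\bigr),
\]
and define $q_0$ in the same way from $\PP_0$.
Then
\begin{equation}
\label{eq: mean}
p\,\EE Y_{12}=p^2\sum_{|A|,|B|<L}q(A,B)\,q(B,A).
\end{equation}
Write $|A|=m-1$, $|B|=n-1$ and $R=[p]\setminus(A\cup\{z\})$.
Define $\sigma_m$ so that $\sigma_m\,m!\,2^{\binom m2}$ is the number of DAGs on $[m]$ with exactly one source.
A DAG with $\de(z)=A$ consists of a DAG on $R$, a DAG on $A\cup\{z\}$ whose only source is $z$, and any set of arcs from $R$ to $A\cup\{z\}$.
Hence
\begin{equation}
\label{eq: descendants}
\PP_0(\de_1(z)=A)=\frac{\sigma_m\alpha_{p-m}}{\alpha_p}\cdot\frac1{p\binom{p-1}{m-1}} .
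\end{equation}
If $A\cap B=\emptyset$, then $q_0(A,B)$ is $2^{1-n}$ times this quantity.
Since $\sigma_m\leq\alpha_m$, Theorem~\ref{thm: counts}(1) shows that $\sigma_m\alpha_{p-m}/\alpha_p$ is bounded uniformly in $m$ and $p$.
For fixed $m$ it tends to $\sigma_m\xi^m$.

We claim that $q(A,B)/q_0(A,B)\to1$ for disjoint $A$ and $B$ of fixed sizes.
Let $\mathcal Q$ be the set of DAGs in this event.
Every DAG on $R$ has the same number $N$ of extensions in $\mathcal Q$, so $|\mathcal Q|=Na_{p-m}$.
By Lemmas~\ref{lem: extension} and~\ref{lem: generic}, in all but a negligible fraction of DAGs, every arc into a node with fewer than $L$ descendants lies in a v-structure.
As $q_0(A,B)$ has order $p^{-m}$, this also holds for all but a fraction $o(1)$ of $\mathcal Q$.

For such a DAG $\GG$, every Markov equivalent DAG has the same arcs into $A\cup\{z\}$.
By Theorem~\ref{thm: equivalence}, the members of its class $[\GG]$ are then obtained precisely by replacing $\GG|_R$ with an equivalent DAG on $R$.
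Hence
\[
q(A,B)=\frac1{b_p}\sum_{\GG\in\mathcal Q}\frac1{|[\GG]|}=\frac{N\bigl(b_{p-m}+o(a_{p-m})\bigr)}{b_p},
\qquad q_0(A,B)=\frac{Na_{p-m}}{a_p}.
\]
The claim follows from Theorem~\ref{thm: counts}(2).

Return to \eqref{eq: mean}, and recall that $q\leq Kq_0$.
For each $(m,n)$, at most a fraction $L^2/p$ of the pairs $(A,B)$ intersect.
By \eqref{eq: descendants}, intersecting pairs contribute $O(L^4/p)$ in total.
The disjoint pairs with given $(m,n)$ contribute $O(2^{-m-n})$, uniformly in $p$.
Dominated convergence now gives
\[
p\,\EE Y_{12}\to\Bigl(\sum_{m\geq1}2^{1-m}\sigma_m\xi^m\Bigr)^2 .
\]
Summing \eqref{eq: descendants} over all $A$ gives $\sum_m\sigma_m\alpha_{p-m}=p\,\alpha_p$.
Since $\sum_n\alpha_nx^n=1/\varphi(x)$ and $\varphi'(x)=-\varphi(x/2)$, we obtain
\[
\sum_{m\geq1}\sigma_mx^m=-\frac{x\varphi'(x)}{\varphi(x)}=\frac{x\,\varphi(x/2)}{\varphi(x)}\qquad(|x|<\xi).
\]
Setting $x=\xi/2$ shows that the limit is $\kappa$.
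\end{proof}

We can now finish the proof of Theorem~\ref{thm: main}.
Take $k=2$.
By Lemma~\ref{lem: generic} and Theorem~\ref{thm: generic}, outside an event of probability $O(L^4/p^2)$ the following are equivalent: the imsets are adjacent, the pair is linked, and $Y_{12}=0$.
The two imsets coincide only with the negligible probability $1/b_p$.
So Lemma~\ref{lem: moments} gives (2).
Adjacent pairs that are not linked have probability $O(L^4/p^2)$, and adjacency has probability tending to $1$.
This gives (1).

For (3), first let $\lambda<\infty$.
The tuple is then generic with probability $1-o(1)$.
We use \cite[Theorem~1]{AGG89} in the following form.
Suppose that each event $\Omega_a$ in a finite collection is independent of all $\Omega_b$ with $b\notin N_a$ jointly, where $a\in N_a$.
Then the probability that none occurs differs from $\exp(-\sum_a\PP(\Omega_a))$ by at most
\[
\sum_a\sum_{b\in N_a}\PP(\Omega_a)\PP(\Omega_b)+\sum_a\sum_{b\in N_a\setminus\{a\}}\PP(\Omega_a\cap\Omega_b).
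\]
Apply this to the events $\{Y_{ij}\geq1\}$, letting $N_{ij}$ consist of the pairs that meet $\{i,j\}$.
By Lemma~\ref{lem: moments}, the error is $O(k^3L^8/p^2)=o(1)$, and the probabilities sum to $\binom k2(\kappa+o(1))/p\to\kappa\lambda^2/2$.
This proves (3) for finite $\lambda$.

Any subset of the vertices of a simplex face again spans a simplex face.
So for $\lambda=\infty$, the upper limit of the probability is at most $e^{-\kappa\mu^2/2}$ for every finite $\mu$, and hence is $0$.
\hfill\qed

\end{document}
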